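# Global acceleration of coordinate descent by nonlinear over-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For well-structured linear systems, over-relaxation reduces the number of Gauss–Seidel sweeps to its square root. For non-quadratic convex problems, this speed-up has only been established locally, by linearizing at the solution. We show that it holds globally. If the smooth term is a sum of convex functions of two blocks each, with Lipschitz curvature along the blocks, then over-relaxed cyclic coordinate descent converges at rate $O(1/k^2)$, for any ordering and any separable convex penalty. The method is monotone, has no momentum and needs no problem constant. We also obtain an accelerated linear rate under quadratic growth and faster model identification. Sweeping two coupled copies of the variables in opposite directions removes the pairwise assumption, which covers sparse logistic regression. Finally, we prove a global, dimension-free $O(1/k^2)$ rate for an over-relaxed Sinkhorn algorithm.

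## 1 Introduction

### 1.1 Coordinate descent

Cyclic coordinate descent (CD) is a standard solver for the Lasso, sparse logistic regression and the dual of the support-vector machine (SVM). With two blocks it is alternating minimization, which includes Sinkhorn's algorithm. These problems have the form

$$x^\star\in\arg\min_x\Big\{\Phi(x):=f(x)+\sum_{j=1}^p g_j(x_j)\Big\},\tag{1}$$

with blocks $x_j\in\mathbb R^{d_j}$, $p\ge2$, $f$ convex and smooth, and each $g_j$ convex.

With the usual steps $\gamma_j\le 1/L_j$, cyclic CD converges at rate $O(1/k)$ (Beck and Tetruashvili, 2013; Hong et al., 2017). Klopfenstein et al. (2020) proved that it identifies the model of a non-degenerate limit in finite time. Under restricted injectivity it then converges linearly, at a rate given by the spectral radius of the linearized epoch. They point out that little is known about the speed of identification. For quadratic $f$, Gladin and Ibodova (2026) and Park (2026) give sharp global bounds on the contraction of one epoch.

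There are two classical ways to go faster:

- **Momentum.** Auxiliary sequences give $O(1/k^2)$ rates (Chambolle and Pock, 2015; Guminov et al., 2021; Lin et al., 2023).
- **Longer steps.** For gradient descent, a step size schedule alone gives a rate of about $k^{-1.27}$ (Altschuler and Parrilo, 2025). For CD, stepping past the coordinate minimizer is called over-relaxation.

**This paper is about the second way, for non-quadratic $f$.**

### 1.2 Over-relaxation

Young (1954) and Kahan (1958) proved the square-root speed-up for consistently ordered and Stieltjes linear systems. Schechter (1962) introduced over-relaxation for convex functions, and Cryer (1971) studied it under sign constraints. In the nonlinear theory, the speed-up is an asymptotic statement about the Hessian at the solution (Ortega and Rheinboldt, 1970).

Recent analyses are of the same type. They treat two-block least squares (Peng and Yin, 2024), low-rank problems (Oseledets et al., 2021) and Sinkhorn's algorithm (Thibault et al., 2021; Lehmann et al., 2022). The last two papers prove global convergence and local acceleration. Over-relaxation can also be written as a discrete gradient method, with the unaccelerated global rate $O(1/k)$ (Ehrhardt et al., 2018).

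Does the speed-up survive far from the solution, where the Hessian varies? The analogous statement is false for the heavy-ball method on smooth strongly convex functions (Goujaud et al., 2023). We know of no global accelerated rate for over-relaxation alone on non-quadratic convex problems.

### 1.3 Notation

**General notation.** The norm $\|\cdot\|$ is Euclidean and $\|x\|_L^2=\sum_jL_j\|x_j\|^2$. The map $U_j$ embeds $\mathbb R^{d_j}$ as block $j$. The letter $C$ denotes a universal constant that may change from line to line. We write $E(x)=\Phi(x)-\Phi(x^\star)$ and $E_k=E(x^{(k)})$, where $x^{(k)}$ is the iterate after $k$ epochs.

**Coordinate descent.** For an update from $x$ to $x'=x+U_j\Delta_j$, set

$$\bar\nabla_j=\tfrac12\big(\nabla_jf(x)+\nabla_jf(x')\big),\quad T_j=\langle\nabla_jf(x')-\nabla_jf(x),\Delta_j\rangle,\quad Q_j=f(x')-f(x)-\langle\bar\nabla_j,\Delta_j\rangle .$$

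Thus $T_j\ge0$, and $Q_j$ is the error of the trapezoidal rule.

> **Algorithm 1: Over-relaxed coordinate descent**
>
> **Input:** $x=x^{(0)}$, a schedule $\theta_k\in(0,1]$, a number $\ell>0$.
>
> For $k=0,1,\dots$ and $j=1,\dots,p$:
>
> 1. For $a_j=\theta_k\ell,\ 2\theta_k\ell,\ 4\theta_k\ell,\dots$ compute
> $$\Delta_j=\arg\min_\Delta\ f(x+U_j\Delta)+\langle\nabla_jf(x),\Delta\rangle+2g_j(x_j+\Delta)+a_j\|\Delta\|^2,$$
> until $Q_j+\theta_kT_j\le\frac{a_j}2\|\Delta_j\|^2$.
> 2. Set $x_j\leftarrow x_j+\Delta_j$.

If $a_j=0$ and $g_j=0$, the update reverses the partial gradient instead of cancelling it. For a scalar block it is the usual update $x_j\leftarrow\operatorname{prox}_{\gamma_jg_j}(x_j-\gamma_j\nabla_jf(x))$ with $\gamma_j=2/(h+2a_j)$, where $h=T_j/\Delta_j^2$ is the secant curvature. So only the step size differs from standard CD.

### 1.4 Assumptions on the composite problem

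**Assumption 1 (Smoothness).** $f$ is convex and differentiable, and $\nabla_jf$ is $L_j$-Lipschitz in $x_j$. Enlarging $L_j$ if needed, $\ell\le4L_j$.

**Assumption 2 (Proper, closed, convex).** Each $g_j$ has these three properties.

**Assumption 3 (Bounded level set).** $\Phi(x^{(0)})<\infty$, and $\mathcal X_0=\{\Phi\le\Phi(x^{(0)})\}$ is bounded.

**Assumption 4 (Hölder curvature).** For some $\nu\in(0,1]$ and all $x,j,\Delta$,
$$\|\nabla^2_{jj}f(x+U_j\Delta)-\nabla^2_{jj}f(x)\|\le M_j\|\Delta\|^\nu .$$

Assumption 4 concerns one block at a time and involves no mixed derivative. We fix a minimizer $x^\star$ and set

$$A=\max_{x\in\mathcal X_0}\|x-x^\star\|_L^2,\qquad B=\max_{x\in\mathcal X_0}\sum_jM_j\|x_j-x_j^\star\|^{2+\nu}.$$

### 1.5 Contributions

For over-relaxed cyclic CD:

- We prove the global rate $O(k^{-1-\nu})$ on pairwise problems, which is $O(1/k^2)$ for Lipschitz curvature (Theorem 1). The exponent is exact for this method (Proposition 1).
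- We derive an accelerated linear rate and a bound on the identification time (Theorems 2 and 3).
- We extend the rates to every smooth convex $f$ with Lipschitz Hessian, using two copies of the variables (Theorem 4).
- We prove global acceleration for an over-relaxed Sinkhorn algorithm (Theorem 5).

## 2 Global acceleration for CD

The analysis uses only three properties of an update.

**Definition 1 (Admissible update).** An update of block $j$ is *$\theta$-admissible* if there are $a_j>0$ and $s_j\in\partial g_j(x_j+\Delta_j)$ such that

$$\bar\nabla_j+s_j=-a_j\Delta_j,\qquad Q_j+\theta T_j\le\tfrac{a_j}2\|\Delta_j\|^2,\qquad a_j\le4\theta L_j+M_j\|\Delta_j\|^\nu.\tag{2}$$

The updates of Algorithm 1 are $\theta_k$-admissible (Lemma 2 in Appendix A). For scalar blocks and $\nu=1$, so is the following explicit update, which needs no line search:

$$\Delta_j=\arg\min_\Delta\ \nabla_jf(x)\Delta+\big(\tfrac14\nabla^2_{jj}f(x)+\theta_k L_j\big)\Delta^2+\tfrac{M_j}6|\Delta|^3+g_j(x_j+\Delta).\tag{3}$$

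This is a cubic-regularized Newton step (Nesterov and Polyak, 2006) with half the true curvature.

**Assumption 5 (Pairwise).** $f(x)=\sum_{i<j}f_{ij}(x_i,x_j)$, with each $f_{ij}$ convex and differentiable. The map $\nabla_jf_{ij}$ is $L_{ij}$-Lipschitz in $x_j$ and, enlarging $L_j$ if needed, $\sum_{i<j}L_{ij}\le L_j$ for each $j$.

A term depending on one block can be put in any pair containing that block.

**Examples in machine learning.**

*Alternating minimization.* For $p=2$, every $f$ satisfying Assumption 1 is pairwise.

*Graph energies.* Sums $\sum\varphi_{ij}(x_i-x_j)$ of smooth convex potentials are pairwise on any graph.

*Paired comparisons.* The Bradley–Terry and Rasch models are logistic regressions with two entries $\pm1$ per sample. If item $j$ appears in $n_j$ of the $n$ samples, the average loss has $L_j=n_j/(4n)$ and $M_j=n_j/(10n)$. Then $A\le R^2/2$ and $B\le R^3/5$, where $R$ is the $\ell_\infty$ radius of $\mathcal X_0$ around $x^\star$.

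**Theorem 1 (Global acceleration).** *Suppose*

1. *Assumptions 1 to 5 hold.*
2. *The updates of epoch $k$ are $\theta_k$-admissible, with $\theta_k=12/(k+12)$.*

*Then no update increases $\Phi$, and for all $k\ge1$,*

$$\Phi(x^{(k)})-\Phi(x^\star)\le C\Big(\frac{E_0}{k^3}+\frac A{k^2}+\frac B{k^{1+\nu}}\Big).$$

**Proof sketch.**

- Each update decreases $\Phi$ by at least $\theta_kT_j+\frac{a_j}2\|\Delta_j\|^2$.
- Up to a telescoping term, the gap is bounded by the $T_j$ and the residuals $a_j\Delta_j$.
- For a long step, the residual is paid for by the decrease of $\Phi$. For a short step, it is small by the last condition in (2).

The full proof is in Appendix A. We prove the second point here. Consider one epoch from $x$ to $x^+$, and write

$$e=x-x^\star,\quad e^+=x^+-x^\star,\quad m=\tfrac12(e+e^+),\quad b_j=g_j(x_j)-g_j(x_j^+)+\langle s_j,\Delta_j\rangle\ge0 .$$

**Lemma 1.** *Let $f=\sum_{i<j}f_{ij}$ with convex differentiable terms, and define*
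$$J(x)=\sum_{i<j}\big\langle\nabla_jf_{ij}(x_i,x_j)-\nabla_jf_{ij}(x_i^\star,x_j^\star),\,x_j-x_j^\star\big\rangle .$$
*For any epoch, whatever its steps, and any $s_j\in\partial g_j(x_j^+)$,*

$$E(x)+J(x^+)-J(x)\le\sum_j\Big(2\langle\bar\nabla_j+s_j,m_j\rangle+\tfrac12T_j+b_j\Big).\tag{4}$$

*Under Assumption 5, $|J(x)|\le\sqrt{2E(x)}\,\|e\|_L$.*

*Proof.* Write $E=D+\sum_jG_j$, where
$$D(x)=f(x)-f(x^\star)-\langle\nabla f(x^\star),e\rangle,\qquad G_j(x_j)=g_j(x_j)-g_j(x_j^\star)+\langle\nabla_jf(x^\star),e_j\rangle .$$
Define $h_{ij}$ from $f_{ij}$ as $D$ is defined from $f$, so that $D=\sum h_{ij}$. All these functions are convex and nonnegative, and vanish at $x^\star$.

*The penalty.* The vector $\tilde s_j=s_j+\nabla_jf(x^\star)$ lies in $\partial G_j(x_j^+)$, so $\langle\tilde s_j,e_j^+\rangle\ge G_j(x_j^+)$. Also $\langle\tilde s_j,\Delta_j\rangle=b_j+G_j(x_j^+)-G_j(x_j)$. Since $2m_j=2e_j^+-\Delta_j$,

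$$2\langle\tilde s_j,m_j\rangle\ge G_j(x_j)-b_j.\tag{5}$$

*The smooth term.* Let $x^{[j]}$ be the point after the first $j$ updates. Expanding the products gives
$$2\langle\bar\nabla_j-\nabla_jf(x^\star),m_j\rangle+\tfrac12T_j=\langle\nabla_jD(x^{[j-1]}),e_j\rangle+\langle\nabla_jD(x^{[j]}),e_j^+\rangle .$$
Sum over $j$. The term $h=h_{ij}$ contributes
$$\langle\nabla_ih(x_i,x_j),e_i\rangle+\Big[\langle\nabla_ih(x_i^+,x_j),e_i^+\rangle+\langle\nabla_jh(x_i^+,x_j),e_j\rangle\Big]+\langle\nabla_jh(x_i^+,x_j^+),e_j^+\rangle .$$
The two gradients in the bracket are taken at the same point. By convexity, the bracket is at least $h(x_i^+,x_j)\ge0$. For the same reason, the first term is at least $h(x_i,x_j)-\langle\nabla_jh(x_i,x_j),e_j\rangle$. Hence

$$2\langle\bar\nabla-\nabla f(x^\star),m\rangle+\tfrac12\sum_jT_j\ge D(x)+J(x^+)-J(x).\tag{6}$$

Adding (5) for all $j$ gives (4).

Finally, a gradient step in $x_j$ cannot make $h_{ij}$ negative, so $\|\nabla_jh_{ij}\|^2\le2L_{ij}h_{ij}$. The Cauchy–Schwarz inequality gives the bound on $J$. ∎

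**Comments on Theorem 1.** The bound has no explicit dependence on $p$, the graph or the ordering. Algorithm 1 attains it without knowing $L_j$, $M_j$, $\nu$, $A$ or $B$.

The proof never linearizes the iteration. Its guiding idea is Garabedian's (1956) view of over-relaxation as a damped wave equation: Lemma 1 is a discrete form of the multiplier method for such equations (Komornik, 1994). Adapting to $\nu$ by backtracking follows Grapiglia and Nesterov (2017), who obtain the exponent $1+\nu$ for regularized Newton methods using the full Hessian.

## 3 Linear convergence and model identification

Under quadratic growth, a constant $\theta$ gives the square-root speed-up from any starting point. Strong convexity of $f$ is not needed.

**Theorem 2 (Accelerated linear convergence).** *Suppose*

1. *Assumptions 1 to 5 hold with $\nu=1$.*
2. *$E(x)\ge\frac\mu2\|x-x^\star\|_L^2$ on $\mathcal X_0$, for some $\mu>0$.*
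3. *All updates are $\theta$-admissible, for a fixed $\theta\in(0,1]$.*

*Let $\bar M=\max_jM_j/L_j^{3/2}$ and $0<\varepsilon\le E_0/2$. Then $E_k\le\varepsilon$ whenever*

$$k\ge C\bigg[\Big(\frac1\theta+\frac\theta\mu\Big)\log\frac{E_0}\varepsilon+\Big(\frac{\bar M^2E_0}{\mu^3}\Big)^{1/4}\bigg].$$

For $\theta=\sqrt\mu\le1$ the first term is of order $\mu^{-1/2}\log(E_0/\varepsilon)$. The variation of the Hessian costs only an additive term, independent of $\varepsilon$. That term has the same form as the initial phase of the cubic Newton method (Nesterov and Polyak, 2006).

Next consider a block where $g_j$ has a kink at $x_j^\star$, such as a zero Lasso coefficient or an active SVM bound. We say that it has *margin* $\delta>0$ if $\partial g_j(x_j^\star)$ contains the ball of center $-\nabla_jf(x^\star)$ and radius $\delta$. For scalar blocks, this quantifies the non-degeneracy assumption of Klopfenstein et al. (2020).

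**Theorem 3 (Identification time).** *Suppose Assumptions 1 to 4 hold with $\nu=1$, the updates are $\theta_k$-admissible with $\theta_k\in(0,1]$, and block $j$ has margin $\delta$. Then $x_j^{(k+1)}=x_j^\star$ for every $k$ such that*

$$E_k\le\min\Big\{\frac{\delta^2}{32L_j},\ \frac{\delta^{3/2}}{3\sqrt{M_j}}\Big\}.$$

Both proofs are in Appendix B. As $\delta\to0$, Theorem 1 gives identification after $O(1/\delta)$ epochs, where a $1/k$ rate gives $O(1/\delta^2)$. Theorem 2 gives $O(\mu^{-1/2}\log(1/\delta))$ epochs. The corresponding bound for proximal gradient descent is linear in the condition number (Nutini et al., 2019).

## 4 Applications

**Lasso, sparse logistic regression and SVM.** With a general design matrix these problems are not pairwise, and over-relaxation alone can fail to accelerate them (Proposition 1). The obstruction is a skew-symmetric term created by the ordering. It changes sign when the ordering is reversed, which suggests solving

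$$\min_{u,v}\ \Phi(u)+\Phi(v)+\tfrac\eta2\|u-v\|^2\qquad\text{in the order }u_1,\dots,u_p,v_p,\dots,v_1.\tag{7}$$

This problem has the form (1). Its solutions are the pairs $(x,x)$ with $x$ a minimizer of $\Phi$.

**Theorem 4 (General smooth term).** *Suppose*

1. *Assumptions 1 to 3 hold, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $M$-Lipschitz.*
2. *$\eta\ge10\lceil\log_2p\rceil(L+MR)$, where $R=2\max_{x\in\mathcal X_0}\|x-x^\star\|$.*

*Then Theorems 1 and 2 hold without Assumption 5 for problem (7), started at $(x^{(0)},x^{(0)})$, with $L_j=L+\eta$, $M_j=M$ and $\nu=1$. In particular, for $\theta_k=12/(k+12)$,*
$$\Phi(u^{(k)})-\Phi(x^\star)\le C\big(E_0/k^3+\eta R^2/k^2\big).$$

The proof is in Appendix C. For the Lasso and the SVM dual, $M=0$. For logistic regression with design $X\in\mathbb R^{n\times p}$, one can take $L=\|X\|^2/(4n)$ and $M=L\max_i\|X_{i,:}\|$.

**Sinkhorn's algorithm.** Let $K$ be a matrix with positive entries, and let $\alpha,\beta$ be positive probability vectors. Matrix scaling minimizes
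$$\Phi(u,v)=\sum_{i,j}K_{ij}e^{u_i+v_j}-\langle\alpha,u\rangle-\langle\beta,v\rangle .$$
Let $r_i$ and $c_j$ be the current row and column sums of $(K_{ij}e^{u_i+v_j})$. In epoch $k$, update every row by

$$u_i\leftarrow u_i+\omega\,\xi,\qquad\xi=\log(\alpha_i/r_i),\qquad\omega=\max\{1,\ 2-\theta_k-|\xi|\},\tag{8}$$

and then every column in the same way. Sinkhorn's algorithm is the case $\omega=1$. Safeguarding $\omega$ so that the objective decreases is an idea of Thibault et al. (2021). Here the safeguard acts on each coordinate separately.

Assumptions 1, 3 and 4 all fail for this problem, but inequality (4) still applies.

**Theorem 5 (Over-relaxed Sinkhorn).** *Let $R=1+\log(\max K_{ij}/\min K_{ij})$ and $\theta_k=\min\{1,216/k\}$. From any starting point, iteration (8) satisfies*
$$E_k\le CR^3/k^2\qquad\text{for all }k\ge1 .$$
*If it is followed by $k$ ordinary Sinkhorn epochs, one of them ends with $c=\beta$ and $\|r-\alpha\|_1\le C(R/k)^{3/2}$.*

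The proof is in Appendix D. For Sinkhorn's algorithm, the corresponding bounds are $O(R^2/k)$ and $O(R/k)$, with a comparable $R$ (Dvurechensky et al., 2018). Theorem 5 improves both once $k$ exceeds a constant multiple of $R$. More elaborate scaling algorithms have stronger guarantees (Allen-Zhu et al., 2017).

**Limits.** The following examples, proved in Appendix E, show what cannot be improved.

**Proposition 1.** *For each $k\ge1$ there are problems with scalar blocks as follows.*

1. *A pairwise quadratic problem with $E_k\ge A/(24k^2)$ for every choice of step sizes.*
2. *A pairwise Lasso on which exact coordinate minimization has $E_k\ge1/(4k)$.*
3. *For each $\nu\in(0,1]$, a pairwise problem on which all admissible updates, for any schedule, give $E_k\ge c_\nu k^{-1-\nu}$, with $c_\nu>0$ depending only on $\nu$.*
4. *A Lasso with $f=\frac12(x_1+x_2+x_3)^2$ on which $E_k\ge1/(200k)$, whenever each epoch uses a common step size in $(0,2)$ for the three coordinates.*

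*In items 2 to 4, $E_0$, $A$ and $B$ are bounded by universal constants.*

Our bounds use the radius of the level set rather than the initial distance. The constants are not optimized, and we report no experiments. In Theorem 4 the second copy costs as much memory as a momentum variable, and the bound does not improve on accelerated proximal gradient descent.

**Conclusion and future work.** Over-relaxation accelerates cyclic CD globally on non-quadratic convex problems. Two questions remain. First, item 3 of Proposition 1 concerns admissible updates only, and another step size rule might reach $O(1/k^2)$ without Assumption 4. Second, we do not know whether the factor $R^3$ in Theorem 5 can be lowered.

## References

- Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. *FOCS*, 2017.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.
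- A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM J. Optim.*, 2013.
- A. Chambolle, T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 2015.
- C. Cryer. The solution of a quadratic programming problem using systematic overrelaxation. *SIAM J. Control*, 1971.
- P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
- M. Ehrhardt, E. Riis, T. Ringholm, C.-B. Schönlieb. A geometric integration approach to smooth optimisation: foundations of the discrete gradient method. arXiv:1805.06444, 2018.
- P. Garabedian. Estimation of the relaxation factor for small mesh size. *Math. Tables Aids Comput.*, 1956.
- E. Gladin, E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.
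- B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
- G. Grapiglia, Y. Nesterov. Regularized Newton methods for minimizing functions with Hölder continuous Hessians. *SIAM J. Optim.*, 2017.
- S. Guminov, P. Dvurechensky, N. Tupitsa, A. Gasnikov. On a combination of alternating minimization and Nesterov's momentum. *ICML*, 2021.
- M. Hong, X. Wang, M. Razaviyayn, Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Math. Program.*, 2017.
- W. Kahan. *Gauss–Seidel methods of solving large systems of linear equations*. PhD thesis, Toronto, 1958.
- Q. Klopfenstein, Q. Bertrand, A. Gramfort, J. Salmon, S. Vaiter. Model identification and local linear convergence of coordinate descent. arXiv:2010.11825, 2020.
- V. Komornik. *Exact Controllability and Stabilization: The Multiplier Method*. Masson, 1994.
- S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
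- T. Lehmann, M.-K. von Renesse, A. Sambale, A. Uschmajew. A note on overrelaxation in the Sinkhorn algorithm. *Optim. Lett.*, 2022.
- C. Y. Lin, C. Song, J. Diakonikolas. Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. *ICML*, 2023.
- Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
- J. Nutini, M. Schmidt, W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.*, 2019.
- J. Ortega, W. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.
- I. Oseledets, M. Rakhuba, A. Uschmajew. Local convergence of alternating low-rank optimization methods with overrelaxation. arXiv:2111.14758, 2021.
- J. Park. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630, 2026.
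- L. Peng, W. Yin. Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020, 2024.
- S. Schechter. Iteration methods for nonlinear problems. *Trans. AMS*, 1962.
- A. Thibault, L. Chizat, C. Dossal, N. Papadakis. Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. *Algorithms*, 2021.
- D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. AMS*, 1954.

## A Proofs of global acceleration (Theorem 1)

**Lemma 2.** *Under Assumptions 1, 2 and 4, the inner loop of Algorithm 1 terminates and its output is $\theta_k$-admissible. For scalar blocks and $\nu=1$, update (3) is $\theta_k$-admissible.*

*Proof.* We drop the indices $j$ and $k$. With $\varphi(t)=f(x+tU\Delta)$,
$$Q=\int_0^1(\tfrac12-t)\varphi''(t)\,dt=\int_0^{1/2}(\tfrac12-t)\big(\varphi''(t)-\varphi''(1-t)\big)\,dt .$$
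So $|Q|\le M\|\Delta\|^{2+\nu}/8$. Since $T\le L\|\Delta\|^2$, the test of Algorithm 1 holds whenever

$$a\ge2\theta L+M\|\Delta\|^\nu/4.\tag{9}$$

By convexity $Q\le T/2$, so the test also holds when $a\ge3L$. Hence the loop terminates.

The first condition in (2) is the optimality condition of the subproblem, and the second is the test. If the first trial is accepted, the third follows from $\ell\le4L$.

Otherwise let $\Delta'$ be the rejected step, computed with $a/2$. Monotonicity of the subdifferential gives $\langle2\Delta-\Delta',\Delta-\Delta'\rangle\le0$. Therefore $(2\|\Delta\|-\|\Delta'\|)(\|\Delta\|-\|\Delta'\|)\le0$, and so $\|\Delta'\|\le2\|\Delta\|$. Since (9) fails for $(a/2,\Delta')$,
$$a<4\theta L+M\|\Delta'\|^\nu/2\le4\theta L+M\|\Delta\|^\nu .$$

For (3), the case $\Delta=0$ is immediate with $a=2\theta L$. Otherwise let $h_0=\nabla_{jj}^2f(x)$ and $h=T/\Delta^2$, so that $|h-h_0|\le M|\Delta|/2$. The optimality condition is the first condition in (2), with
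$$a=2\theta L+M|\Delta|/2-(h-h_0)/2 .$$
This $a$ satisfies (9) and is at most $2\theta L+3M|\Delta|/4$. ∎

Under Assumption 5, Lemma 1 and (2) imply that every epoch satisfies

$$E(x)+J(x^+)-J(x)\le\sum_j\big(4a_j\|\Delta_j\|\|m_j\|+2T_j+2b_j\big),\qquad|J(x)|\le3\sqrt{E(x)}\,\|e\|_L.\tag{10}$$

The proofs of Theorems 1 and 2 use Assumption 5 only through (10). The slack in its constants is used in Appendix C. Write $J_k=J(x^{(k)})$.

**Lemma 3.** *Admissible updates do not increase $\Phi$. If epoch $k$ is $\theta$-admissible and satisfies (10), then for all $0<\sigma\le\theta\le1$,*

$$E_k+J_{k+1}-J_k\le\frac2\sigma(E_k-E_{k+1})+64\Big(\theta\sigma\|m\|_L^2+\sigma^{1+\nu}\sum_jM_j\|m_j\|^{2+\nu}\Big).\tag{11}$$

*Proof.* By (2), update $j$ decreases $\Phi$ by

$$-Q_j-\langle\bar\nabla_j+s_j,\Delta_j\rangle+b_j=a_j\|\Delta_j\|^2-Q_j+b_j\ \ge\ \tfrac{a_j}2\|\Delta_j\|^2+\theta T_j+b_j.\tag{12}$$

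If $\|\Delta_j\|\ge4\sigma\|m_j\|$, then $4a_j\|\Delta_j\|\|m_j\|\le a_j\|\Delta_j\|^2/\sigma$. Otherwise the last condition in (2) gives
$$4a_j\|\Delta_j\|\|m_j\|\le16\sigma\|m_j\|^2\big(4\theta L_j+M_j(4\sigma\|m_j\|)^\nu\big).$$
Moreover $2T_j+2b_j\le\frac2\sigma(\theta T_j+b_j)$. Insert these bounds in (10) and use (12). ∎

**Lemma 4.** *Let $t_0\ge1$ be an integer and let $(F_t)_{t\ge t_0}$ be nonnegative and nonincreasing. Suppose that $I_t^2\le A'F_t$ and*
$$F_t+I_{t+1}-I_t\le\tfrac t6(F_t-F_{t+1})+\varepsilon_t\qquad(t\ge t_0).$$
*Then for all $n>t_0$,*
$$F_n\sum_{t=t_0}^{n-1}t^2\le\tfrac43t_0^3F_{t_0}+28A'n+4\sum_{t=t_0}^{n-1}t^2\varepsilon_t .$$

*Proof.* Multiply the hypothesis by $t^2$ and sum over $t_0\le t<n$. Let $S=\sum t^2F_t$. Summation by parts gives
$$\tfrac16\sum t^3(F_t-F_{t+1})\le\tfrac16t_0^3F_{t_0}+\tfrac12S-\tfrac16(n-1)^3F_n,$$
$$\sum t^2(I_t-I_{t+1})\le t_0^2|I_{t_0}|+\sum2t|I_t|+(n-1)^2|I_n| .$$
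In the second line, use $2t|I_t|\le t^2F_t/4+4A'$. For its two boundary terms, use $t^2\sqrt{A'F}\le t^3F/6+3A't/2$. This yields
$$S\le\tfrac13t_0^3F_{t_0}+\tfrac34S+7A'n+\sum t^2\varepsilon_t .$$
The claim follows since $S\ge F_n\sum t^2$. ∎

**Proof of Theorem 1.** The iterates and the midpoints $x^\star+m$ lie in the convex set $\mathcal X_0$. Put $t=k+12$ and $\sigma=\theta_k=12/t$ in (11). Lemma 4 then applies to $F_t=E_{t-12}$ and $I_t=J_{t-12}$, with
$$t_0=12,\qquad A'=9A,\qquad\varepsilon_t=C(At^{-2}+Bt^{-1-\nu}).$$
Taking $n=k+12\le13k$ gives $k^3E_k\le C(E_0+Ak+Bk^{2-\nu})$. ∎

## B Proofs of linear convergence and identification (Theorems 2 and 3)

**Proof of Theorem 2.** Suppose $E_k\le\bar E$. In epoch $k$ and all later epochs, quadratic growth gives
$$\|m\|_L^2\le2\bar E/\mu,\qquad\sum_jM_j\|m_j\|^3\le\bar M(2\bar E/\mu)^{3/2},\qquad|J|\le5\bar E/\sqrt\mu .$$
Choose
$$\sigma=\min\Big\{\theta,\ \frac\mu{1024\,\theta},\ \frac1{40}\Big(\frac{\mu^3}{\bar M^2\bar E}\Big)^{1/4}\Big\}.$$
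The last term of (11) is then at most $\bar E/4$. Summing (11) over $n$ epochs gives
$$nE_{k+n}\le\big(2/\sigma+10/\sqrt\mu+n/4\big)\bar E .$$
So $E_{k+n}\le\bar E/2$ once $n\ge8/\sigma+40/\sqrt\mu$.

Apply this with $\bar E=2^{-i}E_0$ for $0\le i<\lceil\log_2(E_0/\varepsilon)\rceil$. The terms $(\bar M^2\bar E/\mu^3)^{1/4}$ form a geometric series, and $2/\sqrt\mu\le1/\theta+\theta/\mu$. Adding the epoch counts gives the claim. ∎

**Proof of Theorem 3.** We use $D$, $G_j$ and $\tilde s_j$ from the proof of Lemma 1. Their definitions do not require Assumption 5.

The margin gives $G_j(z)\ge\delta\|z-x_j^\star\|$ for all $z$. Since $E\le E_k$ throughout epoch $k$, it follows that $\|\Delta_j\|\le2E_k/\delta$. Also $\|\nabla_jD\|^2\le2L_jD\le2L_jE_k$ before and after the update.

Suppose $x_j^+\ne x_j^\star$. Then $\langle\tilde s_j,e_j^+\rangle\ge\delta\|e_j^+\|$, so $\|\tilde s_j\|\ge\delta$. But (2) gives
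$$\|\tilde s_j\|\le\sqrt{2L_jE_k}+\frac{8L_jE_k}\delta+\frac{4M_jE_k^2}{\delta^2}\le\Big(\frac14+\frac14+\frac49\Big)\delta<\delta,$$
a contradiction. ∎

## C Proofs for a general smooth term (Theorem 4)

Let $q=\lceil\log_2p\rceil$ and $\Lambda=q(L+MR)$. The next lemma uses the dyadic decomposition of Kwapień and Pełczyński (1970).

**Lemma 5.** *Let $u^{[j]}=u+\sum_{i\le j}U_i\Delta_i$, and let $\Psi$ be a vector field that is $\kappa$-Lipschitz on the closed ball of center $u$ and radius $\|\Delta\|$. Then*
$$\big\|\big(\Psi_j(u^{[j-1]})-\Psi_j(u)\big)_j\big\|\le q\kappa\|\Delta\|,\qquad\big\|\big(\Psi_j(u^{[j]})-\Psi_j(u^{[j-1]})\big)_j\big\|\le\kappa\|\Delta\| .$$

*Proof.* The second bound is immediate. For the first, write $\{1,\dots,j-1\}$ as the disjoint union of the dyadic intervals $I$ whose right sibling contains $j$. Then $\Psi_j(u^{[j-1]})-\Psi_j(u)$ is the sum, over these $I$, of $\Psi_j(u^{[\max I]})-\Psi_j(u^{[\min I-1]})$.

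A fixed $I$ contributes a vector supported on its sibling, of norm at most $\kappa\|\Delta_I\|$. The intervals of one length therefore contribute a vector of norm at most $\kappa\|\Delta\|$. There are $q$ lengths. ∎

**Proof of Theorem 4.** It suffices to prove (10) for problem (7), with minimizer $(x^\star,x^\star)$. In this proof $E$ is the gap of (7), while $D$ still refers to $f$. Since the updates do not increase the objective, convexity of $\Phi$ keeps $u$ and $v$ within distance $R$ of $x^\star$. Set $w=u-v$ and $d^2=\|\Delta_u\|^2+\|\Delta_v\|^2$.

*The terms $f(u)$ and $f(v)$.* Let $N(u)$ be the strictly lower block triangular part of $\nabla^2f(u)$. Define
$$S(u)=\tfrac12\big(N(u)-N(u)^\top\big),\qquad Y(u)=S(u)^\top(u-x^\star).$$
Lemma 5 for linear maps shows that $\|S\|\le qL$ and that $S$ is $qM$-Lipschitz. So $Y$ is $\Lambda$-Lipschitz on the ball of radius $R$ around $x^\star$, and $Y(x^\star)=0$.

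Let $\bar\nabla^u$ be the contribution of $f(u)$ to the averaged gradients. Apply Lemma 5 to $\Psi(z)=\nabla f(z)-\nabla^2f(u)z$, with $\kappa=M\|\Delta_u\|$. It shows that $\bar\nabla^u$ is within $(q+\frac12)M\|\Delta_u\|^2$ of
$$\nabla f(u)+\big(\tfrac12\nabla^2f(u)+S(u)\big)\Delta_u .$$
By Taylor's formula, it is then within $2qM\|\Delta_u\|^2$ of $\frac12(\nabla f(u)+\nabla f(u^+))+S(u)\Delta_u$.

As in Lemma 1, convexity gives
$$\langle\nabla D(u)+\nabla D(u^+),m_u\rangle\ge D(u)-\tfrac L2\|\Delta_u\|^2 .$$
Since $S$ is skew-symmetric, $\langle S(u)\Delta_u,m_u\rangle=\langle\Delta_u,Y(u)\rangle$. Therefore

$$2\langle\bar\nabla^u-\nabla f(x^\star),m_u\rangle\ge D(u)+2\langle\Delta_u,Y(u)\rangle-4\Lambda\|\Delta_u\|^2.\tag{13}$$

The same inequality holds for $v$ with $-Y(v)$ in place of $Y(u)$, because the ordering is reversed.

*Cancellation.* With $J_S=\langle w,Y(u)\rangle$,
$$\langle\Delta_u,Y(u)\rangle-\langle\Delta_v,Y(v)\rangle=J_S^+-J_S-\langle w^+,Y(u^+)-Y(u)\rangle+\langle\Delta_v,Y(u)-Y(v)\rangle .$$
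Both $\|w\|^2$ and $\|w^+\|^2$ are at most $2E/\eta$. So twice the sum of the last two terms is at least
$$-4\Lambda d\sqrt{E/\eta}\ \ge\ -E/2-8\Lambda^2d^2/\eta .$$

*The coupling.* The term $\frac\eta2\|w\|^2$ is pairwise. By (6), its contribution to twice the inner product of the averaged gradients with $m$ is at least
$$\tfrac\eta2\|w\|^2+J_c^+-J_c-\tfrac\eta2d^2,\qquad J_c=-\eta\langle w,v-x^\star\rangle .$$

*Conclusion.* Add these inequalities and (5). Since $\eta\ge10\Lambda$, the terms in $d^2$ total
$$\big(\eta/2+4\Lambda+8\Lambda^2/\eta\big)d^2\le\eta d^2\le\sum_jT_j .$$
With $J=2J_c+4J_S$, we obtain
$$\tfrac12\big(E+J^+-J\big)\le\sum_j\big(2\langle\bar\nabla_j+s_j,m_j\rangle+T_j+b_j\big).$$
By (2), this gives the first part of (10). The second part follows from
$$|J|\le2\sqrt{2E/\eta}\,\big(\eta\|e_v\|+2\Lambda\|e_u\|\big)\le3\sqrt{\eta E}\,\|e\| .$$
Finally, problem (7) has $A\le2(L+\eta)R^2$ and $B\le2MR^3$, both at most $C\eta R^2$. ∎

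## D Proofs for Sinkhorn's algorithm (Theorem 5)

Take $f=\sum K_{ij}e^{u_i+v_j}$ and let $g$ be the linear part of $\Phi$, so that $b_j=0$. By Sinkhorn's theorem a minimizer $(u^\star,v^\star)$ exists. Adding a constant to $u^\star$ and subtracting it from $v^\star$ gives another one.

**One update.** Consider row $i$; columns are treated identically. Write $w=\omega-1$, $y=w\xi$ and $\varphi(z)=e^z-1-z$. Then $|y|\le\min\{|\xi|,1/4\}$, and the row sum moves from $\alpha_ie^{-\xi}$ to $\alpha_ie^y$. The decrease $\Gamma$ of $\Phi$, the residual $\rho=\bar\nabla_i+s_i$ and $T$ are given by
$$\Gamma=\alpha_i\big(\varphi(-\xi)-\varphi(y)\big),\quad2\rho=\alpha_i(e^y+e^{-\xi}-2),\quad T=\alpha_i(e^y-e^{-\xi})(\xi+y).$$

The function $\varphi(z)/z^2$ is increasing, so $\varphi(y)\le w^2\varphi(|\xi|)$. Comparing power series gives $\varphi(|\xi|)\le e^{|\xi|}\varphi(-\xi)$. Since $we^{|\xi|}\le1$, we get $\varphi(y)\le w\varphi(-\xi)$. Using also $\varphi(-1)\ge1/3$ and convexity,

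$$\Gamma\ge\min\{1,\theta+|\xi|\}\,\alpha_i\varphi(-\xi),\qquad\varphi(-\xi)\ge\tfrac13|\xi|\min\{|\xi|,1\}.\tag{14}$$

If $|\xi|\le1$, then $T\le\alpha_ie^{|\xi|}(2-|\xi|)^2\xi^2\le4\alpha_i\xi^2$, and
$$|2\rho|=\alpha_i|\varphi(y)+\varphi(-\xi)-(1-w)\xi|\le3\alpha_i(\theta+|\xi|)|\xi| .$$
For any $\sigma>0$, separate the cases $|\xi|\ge\sigma$ and $|\xi|<\sigma$. With (14), this gives

$$5R|2\rho|+\tfrac12T\le\Big(\frac{90R}\sigma+\frac6\theta\Big)\Gamma+15R\alpha_i(\theta+\sigma)\sigma.\tag{15}$$

If $1<|\xi|\le10R$, then $y=0$, $|2\rho|=\alpha_i|e^{-\xi}-1|\le3\Gamma$ and $T=|\xi||2\rho|$. Hence

$$5R|2\rho|+\tfrac12T\le30R\,\Gamma.\tag{16}$$

**Bounds on the iterates.** After the row updates,

$$u_i-u_i^\star=y_i-\log\frac{\sum_jK_{ij}e^{v_j}}{\sum_jK_{ij}e^{v_j^\star}},\tag{17}$$

and a symmetric identity holds after the column updates. The logarithm varies with $i$ by at most $2(R-1)$. It also lies between the smallest and largest entries of $v-v^\star$.

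Fix an epoch $k\ge1$, from $(u,v)$ to $(u^+,v^+)$, and choose the minimizer with $\langle\beta,v-v^\star\rangle=0$. By (17), both $u-u^\star$ and $v-v^\star$ have oscillation at most $2R$. Thus $\|v-v^\star\|_\infty\le2R$. The column version of (17) then gives $\|u-u^\star\|_\infty\le4R+\frac14$.

Two more applications of (17) bound $u^+-u^\star$ and $v^+-v^\star$ by $2R+\frac12$. So $\|m\|_\infty\le5R$, and $|\xi|\le10R$ in every update. Also $E_k\le e^{1/4}-1+5R\le6R$.

**The telescoping term.** With this minimizer, set $J_k=\langle c-\beta,v-v^\star\rangle$. We have $c_j=\beta_je^{y_j}$, where the $y_j$ come from the previous epoch. Exact minimization over $v$ shows that $E_k\ge\sum_j\beta_j\varphi(y_j)\ge\frac13\sum_j\beta_jy_j^2$. Since $\|c-\beta\|_1\le2\sum_j\beta_j|y_j|$, we get $J_k^2\le48R^2E_k$.

The minimizer changes between epochs. So the term $J(x^+)$ in (4) differs from $J_{k+1}$ by $\big(\sum_jc_j^+-1\big)\langle\beta,v^+-v\rangle$. By Chebyshev's sum inequality and (14), its absolute value is at most
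$$4\Big(\sum_j\beta_j\min\{|\xi_j|,1\}\Big)\Big(\sum_j\beta_j|\xi_j|\Big)\le4\sum_j\beta_j|\xi_j|\min\{|\xi_j|,1\}\le\frac{12}{\theta_k}(E_k-E_{k+1}).$$

**Conclusion.** Let $k\ge t_0=\lceil360R\rceil$ and $\sigma=1080R/k$. Then $18/\theta_k=90R/\sigma=k/12$ and $30R\le k/12$. Combining (4), (15), (16) and the last display gives
$$E_k+J_{k+1}-J_k\le\tfrac k6(E_k-E_{k+1})+CR^3/k^2 .$$
For $k\ge2t_0$, Lemma 4 yields $E_k\le C(R^4/k^3+R^3/k^2)\le CR^3/k^2$. For $1\le k<2t_0$, the bound $E_k\le6R$ suffices.

After an ordinary Sinkhorn epoch, $c=\beta$ and $r$ is a probability vector. The next ordinary row pass decreases $\Phi$ by $\mathrm{KL}(\alpha\,\|\,r)\ge\frac12\|r-\alpha\|_1^2$, by Pinsker's inequality. Among $k$ such decreases, one is at most $E_k/k$. This proves the second claim. ∎

## E Proofs of the lower bounds (Proposition 1)

In all four examples $x^\star=0$. In items 2 to 4 we take $g=\lambda\|\cdot\|_1$ and $E_0=2\lambda$, so that $\mathcal X_0\subseteq\{\|x\|_1\le2\}$.

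**Item 1.** Let $p=2k$, $g=0$, $x_j^{(0)}=j$ and
$$f=\tfrac12x_1^2+\tfrac12\sum_{j\ge2}(x_j-x_{j-1})^2 .$$
Initially only $\nabla_pf$ is nonzero. By induction, $k$ epochs change only the last $k$ coordinates, so $E_k\ge k/2$. On $\mathcal X_0$ we have $x_j^2\le2jk$. With $L_j=2$, this gives $A\le12k^3$.

**Item 2.** Let $f=\frac12(x_1-x_2)^2$, $\lambda=1/(4k)$ and $x^{(0)}=(1,1)$. Each update sets one coordinate to the other minus $\lambda$. After $k$ epochs both are at least $1/2$, so $E_k\ge\lambda$.

**Item 3.** Let $x^{(0)}=(1,1)$, $\lambda\le1/32$ and $f=\psi(x_1-x_2)$, where
$$\psi(0)=\psi'(0)=0,\qquad\psi''(z)=1+\tfrac12\operatorname{sign}(z)\min\{|z|,1\}^\nu .$$
Here $L_j=3/2$ and $M_j=1$. Consider an update that moves $x_1-x_2$ from $z$ to $z'$ and decreases $\Phi$ by $\Gamma$. Both $z$ and $z'$ lie in $[-\frac12,\frac12]$. By (2) and (12), $\Gamma\ge\max\{|Q|,a\Delta^2/2\}$. Assume $\Delta\ne0$.

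- If $\min\{|z|,|z'|\}\le|\Delta|$, then $\psi'''\ge\frac\nu4|\Delta|^{\nu-1}$ almost everywhere between $z$ and $z'$. So $|Q|\ge\nu|\Delta|^{2+\nu}/48$.
- Otherwise $z$ and $z'$ have the same sign, and $a|\Delta|\ge|\bar\nabla|-\lambda\ge|\Delta|/2-\lambda$. So $|\Delta|\le4\lambda$ or $a\ge1/4$.

In all cases $|\Delta|\le4\lambda+(48\Gamma/\nu)^{1/(2+\nu)}$. By Hölder's inequality, the total displacement over $2k$ updates is at most
$$8\lambda k+\big((2k)^{1+\nu}\,96\lambda/\nu\big)^{1/(2+\nu)} .$$
This is at most $1$ for $\lambda=c_\nu k^{-1-\nu}$ with $c_\nu$ small enough. Then $\|x^{(k)}\|_1\ge1$ and $E_k\ge\lambda$.

**Item 4.** Let $\lambda=1/(100k)$ and $x^{(0)}=(1,-1,0)$. An epoch with step $\gamma$ satisfies $\bar\nabla_j+s_j=-a\Delta_j$, with $a=1/\gamma-1/2>0$. Since $Q_j=0$, it decreases $\Phi$ by some $\Gamma\ge a\|\Delta\|^2$. Subtracting the equations for $j=2$ and $j=3$ gives
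$$\tfrac12(\Delta_2+\Delta_3)=a(\Delta_2-\Delta_3)+s_2-s_3 .$$
If $a\le1$, this implies $|\Delta_2+\Delta_3|\le2\sqrt{2\Gamma}+4\lambda$. If $a>1$, the same bound follows from $\|\Delta\|^2\le\Gamma$.

Over $k$ epochs, $x_2+x_3$ therefore changes by at most $4\sqrt{\lambda k}+4\lambda k<1/2$. It starts at $-1$, so $\|x^{(k)}\|_1\ge1/2$ and $E_k\ge1/(200k)$. ∎
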